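# Efficient Estimation of Derivatives Using One Least Absolute Deviation Regression on Higher-Order Differences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Yu, Lin and Tong (2019) estimated the derivatives of a regression function by least absolute deviation (LAD) regression on pairwise differences of the responses. They asked whether higher-order differences can attain the Cramér–Rao bound. We answer this question for the equidistant design with independent and identically distributed errors, allowing arbitrary nonrandom coefficients in the differences. If the number of responses in a difference may tend to infinity, however slowly, then one LAD regression is asymptotically efficient at every error density with finite Fisher information. Its differences depend on neither the data nor the density. For the local quartic fit, this holds for bandwidths up to the optimal order. If the number of responses is bounded, then the worst-case efficiency for the vector of fitted derivatives is zero, and full efficiency fails even on the contaminated normal family. The worst-case bound also holds for the first derivative alone under the usual Bahadur representation, and we show that this condition cannot be dropped.

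**Keywords:** adaptive estimation, Cramér–Rao bound, higher-order difference, LowLAD, polynomial threshold function

## 1. Introduction

Derivatives describe the growth rates and turning points of a regression curve, and they often have to be estimated from data with heavy-tailed noise. Wang et al. (2019) proposed to take differences of the responses and fit them by locally weighted LAD regression. Their LowLAD estimator uses symmetric pairs. Their RLowLAD estimator uses all pairs in the window and is a local version of the Wilcoxon estimator of Jaeckel (1972). They showed that this single regression matches the composite quantile estimator of Kai et al. (2010) with infinitely many quantiles. In their Section 7, they suggested differences of four or more responses and asked whether, and how, the Cramér–Rao bound can be reached. Wang et al. (2021) later used sums of responses to estimate the regression function itself.

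Outside the differenced framework, it is classical that the bound can be attained without knowing the error density. See Beran (1974), Stone (1975) and Bickel (1982) for parametric models, and Linton and Xiao (2007) and Zhao and Xiao (2014) for nonparametric regression. These procedures first estimate a score function or a set of optimal weights and then use it in a second stage. Convex loss minimization has a known limit. Feng et al. (2024) determined the best convex loss applied to individual residuals. Even when tailored to the true density, it attains the bound only if that density is log-concave.

In this paper, we show that a convex criterion fixed in advance can pass this limit if it couples the residuals. We append nonrandom differences to those of RLowLAD and obtain one LAD regression that is efficient at every density with finite Fisher information. We also prove a matching lower bound: for the vector of fitted derivatives, such a regression exists exactly when the number of responses allowed in a difference tends to infinity. To our knowledge, both results are new.

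Section 2 presents the construction and Section 3 the lower bounds. Section 4 compares the efficiencies with those of existing estimators, and Section 5 concludes. The proofs are given in four appendices.

Regarding notation, $\mathcal F$ is the class of absolutely continuous densities $f$ with $I(f)=\int\psi^2f<\infty$, where $\psi=-f'/f$. Every such density is bounded. We write $F$ for its distribution function and, as in Wang et al. (2019), $g(0)=2\int f^2$.

## 2. Derivative Estimation with Higher-Order Differences

### 2.1. Motivation

Let
$$Y_i=m(i/n)+\epsilon_i,\qquad 1\le i\le n,\tag{1}$$
where the errors are independent and identically distributed (iid) with density $f$. Fix $x_i=i/n$ with $k<i\le n-k$. Put $J=\{\pm1,\dots,\pm k\}$, $N=2k$, $h=k/n$ and $t_j=j/k$, and relabel $Y_{i+j},\epsilon_{i+j}$ as $Y_j,\epsilon_j$.

Fix a degree $p\ge1$. Let $X_j$ be $(t_j,\dots,t_j^p)^T$ minus its average over $J$, and let $X$ have rows $X_j^T$. Then $N^{-1}X^TX$ has a positive definite limit $\Sigma$. When $m$ is a polynomial of degree at most $p$, the window follows the model
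$$Y=\beta_0\mathbf 1+X\beta+\epsilon,\qquad \beta_r=m^{(r)}(x_i)h^r/r!,\quad 1\le r\le p.\tag{2}$$

A *difference* is a vector $a\in\mathbb R^J$ with $a^T\mathbf 1=0$. A *scheme* is a finite nonrandom list $A$ of differences. Its *width* is the largest number of nonzero entries in one of them. The associated estimator $\hat\beta$ minimizes
$$L(b)=\sum_{a\in A}\big|a^T(Y-Xb)\big|.\tag{3}$$
Weights are absorbed in the vectors $a$. LowLAD and RLowLAD have width 2, and the third-order differences suggested by Wang et al. (2019) have width 4.

Every assertion about $\hat\beta$ means that minimizers exist and all of them satisfy it. Without this convention, any estimator would count as a tie-breaking rule for the empty scheme.

For a function $\zeta$, write $S_k(\zeta)=N^{-1/2}\sum_jX_j\zeta(\epsilon_j)$. We call a sequence of estimators *efficient at $f$* if, in model (2),
$$\sqrt N(\hat\beta-\beta)=I(f)^{-1}\Sigma^{-1}S_k(\psi)+o_p(1).\tag{4}$$
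The limiting covariance is then the Cramér–Rao bound $\Sigma^{-1}/I(f)$ for known $f$.

RLowLAD has the score $\varphi=2F-1$. Integration by parts gives $\mathrm E[\varphi\psi]=g(0)$, so
$$\varphi=\frac{g(0)}{I(f)}\psi+\chi,\qquad \mathrm E\chi=\mathrm E[\chi\psi]=0.\tag{5}$$
Its loss of efficiency is due to the component $\chi$. The positive weights in (3) seem to leave no way of subtracting it. However, suppose that $a^TX=0$, so that $e=a^T(Y-Xb)$ does not depend on $b$. For large $\Lambda$ and bounded $b$,
$$|\Lambda e+v^Tb|=\Lambda|e|+\operatorname{sign}(e)\,v^Tb .$$
A difference that nearly annihilates the design thus adds a linear term, with a coefficient $v$ of our choice, and no curvature. We use such terms to cancel $\chi$. Improving an equivariant estimator by subtracting an ancillary statistic is an idea of Pitman (1939). Here the subtraction has to take place inside (3) and work for all $f$ at once.

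### 2.2. Estimation Methodology

The scheme is built in three steps, detailed in Appendix A.

1. Divide the window into short blocks, and approximate $S_k(\chi)$ by a statistic that depends only on differences within blocks.
2. Approximate this statistic by a nonrandom linear combination of terms $\operatorname{sign}(a^T\epsilon)$.
3. Turn each term into a nearly annihilating difference, and append it to RLowLAD.

**Theorem 1** *Fix $p\ge1$ and integers $w_k\ge2$ with $w_k\to\infty$. There are schemes $A_k$ of width at most $w_k$, consisting of the RLowLAD pairs and at most $kw_k$ further differences, whose estimators are efficient at every $f\in\mathcal F$.*

The theorem needs no symmetry, log-concavity or moment condition. In the nonparametric model, the gain in variance leaves the leading bias of RLowLAD unchanged.

**Corollary 2** *In model (1), let $m$ be five times continuously differentiable on $[0,1]$ and let $f\in\mathcal F$. Suppose that $k\to\infty$ and $k=O(n^{10/11})$. Use the schemes of Theorem 1 with $p=4$, and put $\hat m^{(1)}(x_i)=\hat\beta_1/h$. Then*
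$$\frac{k^{3/2}}{n}\left(\hat m^{(1)}(x_i)-m^{(1)}(x_i)+\frac{m^{(5)}(x_i)}{504}\frac{k^4}{n^4}\right)\xrightarrow{d}\mathcal N\!\left(0,\frac{75}{8I(f)}\right).$$

## 3. Lower Bounds for Differences of Bounded Width

We work in model (2) with $\beta_0=0$ and allow more general criteria. A *convex criterion of width $w$* is a finite sum of nonrandom, real-valued convex functions, each depending on at most $w$ coordinates of $Y-Xb$. The functions may depend on $k$ and on the design in any way. We write $\nabla L(b)$ for the subgradient obtained from a fixed measurable choice of subgradient in each term.

The proofs of Theorems 3 and 4 use only that the $X_j$ are bounded and that $\Sigma$ is positive definite. They therefore also cover fits with only odd powers, as in LowLAD.

### 3.1. Worst-Case Efficiency

**Theorem 3** *Fix $p,w\ge1$ and $K,\delta>0$. There is a finite set $\mathcal F_0$ of infinitely differentiable, compactly supported densities, all with $I(f)=1$, such that every sequence of convex criteria of width $w$ satisfies the following.*

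*(a) For the vector of fitted coefficients,*
$$\limsup_{k\to\infty}\frac1{|\mathcal F_0|}\sum_{f\in\mathcal F_0}P_f\big(\sqrt N\|\hat\beta-\beta\|_\infty\le K\big)\le\delta .$$

*(b) The same bound holds with $|\hat\beta_1-\beta_1|$ in place of $\|\hat\beta-\beta\|_\infty$, provided that for each $f\in\mathcal F_0$ there are nonrandom vectors $v_{k,f}$ with*
$$\sqrt N(\hat\beta_1-\beta_1)=v_{k,f}^T\nabla L(\beta)+o_p(1).\tag{6}$$

Thus the error exceeds any prescribed multiple of the Cramér–Rao standard error with probability close to one. In this sense the worst-case efficiency is zero, even if the criteria are designed with knowledge of $\mathcal F_0$. Condition (6) is the usual Bahadur representation, which holds for LowLAD and RLowLAD.

Theorem 1, together with Theorem 3(a) applied along a subsequence, gives the exact threshold. For a given sequence $w_k\ge2$, *schemes of width at most $w_k$ that are efficient at every $f\in\mathcal F$ exist if and only if $w_k\to\infty$.*

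### 3.2. Contaminated Normal Errors

The densities in Theorem 3 are multimodal. Full efficiency already fails for the error family in the simulations of Wang et al. (2019).

**Theorem 4** *Fix $p,w\ge1$, $\sigma_0>1$ and $\alpha_0\in(0,1)$, and put $M=(p+2)(w+2)$. No sequence of convex criteria of width $w$ is efficient, in the sense of (4), at all the distributions*
$$(1-\alpha)\mathcal N(0,1)+\alpha\,\mathcal N(0,\sigma_0^2),\qquad \alpha=\alpha_0l/M,\quad l=0,\dots,M.$$

### 3.3. The First-Order Derivative Alone

When $p\ge2$, condition (6) cannot be removed from Theorem 3(b). A scheme can give up one coefficient and use it to store a code of the data.

**Proposition 5** *For $p\ge2$, there are schemes of width at most $p+3$ for which the first coordinate of (4) holds at every $f\in\mathcal F$ with $\mathrm E\log(1+|\epsilon|)<\infty$.*

The construction uses an enormous number of differences, and its $\hat\beta_p$ no longer serves as an estimate of $\beta_p$.

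## 4. Comparison with Existing Estimators

The quartic-fit estimators compared by Wang et al. (2019) share the bias in Corollary 2 and have asymptotic variance $75n^2s^2/(8k^3)$ for various constants $s^2$. Table 1 lists the efficiencies $1/\{s^2I(f)\}$. For reference, it includes the efficiency of the best convex loss on individual residuals, found by Feng et al. (2024) for linear regression.

| Method | $s^2$ | Normal | Logistic | Laplace | Cauchy |
|---|---|---|---|---|---|
| Least squares | $\operatorname{Var}(\epsilon)$ | 1 | 0.91 | 0.50 | 0 |
| LAD | $1/\{4f(0)^2\}$ | 0.64 | 0.75 | 1 | 0.81 |
| LowLAD | $1/\{2g(0)^2\}$ | 0.64 | 0.67 | 0.50 | 0.41 |
| RLowLAD | $1/\{3g(0)^2\}$ | 0.95 | 1 | 0.75 | 0.61 |
| Best convex loss for the given $f$ | | 1 | 1 | 1 | 0.88 |
| Theorem 1 | $1/I(f)$ | 1 | 1 | 1 | 1 |

Table 1: Asymptotic efficiencies relative to the Cramér–Rao bound.

Two-stage adaptive estimators also achieve the last row. The estimator of Theorem 1 achieves it by applying a nonrandom linear map to the responses and running one LAD regression. The error density is learned implicitly, through the signs of the appended differences.

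## 5. Conclusion and Extensions

We have determined how far higher-order differences can improve the asymptotic efficiency of LowLAD.

1. With width tending to infinity arbitrarily slowly, one LAD regression attains the Cramér–Rao bound at every density with finite Fisher information.
2. With bounded width, every convex criterion has worst-case efficiency zero for the fitted vector, and for the first derivative under (6).
3. With bounded width, the fitted vector cannot be efficient throughout the contaminated normal family.

Theorem 1 is asymptotic and pointwise in $f$. We make no claim about the finite-sample accuracy or breakdown point of its schemes, which rely heavily on a few observations. Finding small schemes that realize part of the gain at practical sample sizes remains open.

## Appendix A. Proofs of Theorem 1 and Corollary 2

We use two standard facts.

**(F1)** (Hájek and Šidák, 1967, Chapter VI.) Let $f\in\mathcal F$, $\max_j|\rho_j|\to0$ and $\sum_j\rho_j^2=O(1)$. The laws of $(\epsilon_j+\rho_j)$ and $(\epsilon_j)$ are mutually contiguous. Under the latter, their log-likelihood ratio is $\sum_j\rho_j\psi(\epsilon_j)-\frac12I(f)\sum_j\rho_j^2+o_p(1)$.

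**(F2)** (Hjort and Pollard, 1993.) Suppose that random convex functions equal $\frac12u^TVu-u^TZ_k+o_p(1)$ at each fixed $u$, with $V$ positive definite and $Z_k=O_p(1)$. Then their minimizers equal $V^{-1}Z_k+o_p(1)$.

Fix a countable dense subset of the unit ball of $C_0(\mathbb R)$, the space of continuous functions vanishing at infinity. Enumerate as $K_1,K_2,\dots$ all kernels
$$K(u_1,\dots,u_q)=\prod_{r=2}^q\kappa_r(u_r-u_1),\qquad q\ge2,$$
with factors $\kappa_r$ in this subset. With arguments drawn independently from $f$, define
$$\chi_\nu(x)=\sum_{r=1}^q\big(\mathrm E[K_\nu\mid u_r=x]-\mathrm EK_\nu\big).$$
The next lemma uses a characteristic function argument in the style of Kagan et al. (1973).

**Lemma 6** *For $f\in\mathcal F$, the closed span of the $\chi_\nu$ in $L^2(f)$ is $\{1,\psi\}^\perp$.*

**Proof** Each $\chi_\nu$ has mean zero. If $\mathrm E\zeta=0$, then $\langle\zeta,\chi_\nu\rangle=\mathrm E[K_\nu\sum_r\zeta(u_r)]$. For $\zeta=\psi$, this is the derivative at zero of $t\mapsto\int K_\nu(u)\prod_rf(u_r-t)\,du$, because $f'$ is integrable. That function is constant, so $\chi_\nu\perp\psi$.

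Conversely, let $\zeta$ have mean zero and be orthogonal to every $\chi_\nu$. The product kernels span a dense subspace of $C_0(\mathbb R^{q-1})$. Hence $\sum_r\zeta(u_r)$ has conditional mean zero given the differences $u_r-u_1$. Put $\Phi(\omega)=\mathrm Ee^{\mathrm i\omega\epsilon}$ and $\Psi(\omega)=\mathrm E[\zeta(\epsilon)e^{\mathrm i\omega\epsilon}]$. It follows that
$$\sum_{r=1}^q\Psi(\omega_r)\prod_{l\ne r}\Phi(\omega_l)=0\qquad\text{whenever }\sum_r\omega_r=0.\tag{7}$$
The cases $q=2,3$ show that the continuous function $\Psi/\Phi$ is odd and additive near zero. So it equals $c\omega$ there for some complex $c$.

For arbitrary $\omega$, take $\omega_1=\omega$ and $\omega_2=\dots=\omega_q=-\omega/(q-1)$ with $q$ large. Then (7) gives $\Psi(\omega)=c\omega\Phi(\omega)$. Since $\mathrm E[\psi(\epsilon)e^{\mathrm i\omega\epsilon}]=\mathrm i\omega\Phi(\omega)$, Fourier uniqueness shows that $\zeta$ is a multiple of $\psi$. ∎

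For $u,u'\in\mathbb R^M$, consider the algebra generated by the constants and the functions $\kappa(u_j-u_l)$ and $\kappa(u'_j-u'_l)$ with $\kappa\in C_0(\mathbb R)$. Let $\mathcal A_M$ be its uniform closure. By the Weierstrass theorem, a continuous function of finitely many members of $\mathcal A_M$ is again a member.

The ridge function approximation in the next proof is familiar from neural network theory (Ito, 1991; Barron, 1993).

**Lemma 7** *For each $H\in\mathcal A_M$, there are finitely many scalars $c_r,\tau_r$ and vectors $a_r,a_r'$ with zero sums such that, for all $u,u'$ and $s\ne0$,*
$$\Big|\operatorname{sign}(s)H(u/s,u'/s)-\sum_{r=1}^Rc_r\operatorname{sign}(a_r^Tu+a_r'^Tu'-\tau_rs)\Big|\le1 .$$

**Proof** It suffices to treat each monomial in the generators to arbitrary accuracy. A constant gives a multiple of $\operatorname{sign}(s)$. Any other monomial has the form $\Theta(x)$, where $\Theta\in C_0(\mathbb R^d)$ and $x$ is a vector of $d$ differences within $u$ or within $u'$. We have
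$$\operatorname{sign}(s)\operatorname{sign}(\omega^Tx/s-\tau)=\operatorname{sign}(\omega^Tx-\tau s).$$
So it suffices to approximate $\Theta$ uniformly on $\mathbb R^d$ by linear combinations of the functions $\operatorname{sign}(\omega^Tx-\tau)$.

By density, we may assume that the Fourier transform of $\Theta$ is smooth and has compact support avoiding the origin. Fourier inversion in polar coordinates gives $\Theta(x)=\int_{\|\omega\|=1}\Theta_\omega(\omega^Tx)\,d\omega$, where the $\Theta_\omega$ are real Schwartz functions, uniformly in $\omega$. Moreover,
$$\Theta_\omega(t)=\tfrac12\int\Theta_\omega'(\tau)\operatorname{sign}(t-\tau)\,d\tau .$$
Thus $\Theta(x)$ is the integral of $\operatorname{sign}(\omega^Tx-\tau)$ against a finite signed measure in $(\omega,\tau)$. Empirical measures converge uniformly over half-spaces (Vapnik and Chervonenkis, 1971). We may therefore replace the positive and negative parts of this measure by finitely supported measures, with an error that is uniformly small in $x$. ∎

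**Proof of Theorem 1** Below, $C$ denotes constants depending only on $p$, and $C_\ell$ constants depending only on $p$ and $\ell$. Neither depends on $f$.

*Step 1: approximating $\chi$.* Choose odd functions $\sigma_\ell\in C_0(\mathbb R)$, bounded by one, that converge pointwise to the sign function. Then $\varphi_\ell(x)=\mathrm E\sigma_\ell(x-\epsilon)$ has mean zero and converges to $\varphi$ in $L^2(f)$. For $\mu,\nu\le\ell$, put
$$\Gamma_{\mu\nu}=\langle\chi_\mu,\chi_\nu\rangle,\qquad \gamma_\nu=\langle\chi_\nu,\varphi_\ell\rangle,\qquad \lambda=(\Gamma+\ell^{-1}\mathrm{Id})^{-1}\gamma,\qquad \chi^{(\ell)}=\sum_{\nu\le\ell}\lambda_\nu\chi_\nu .$$
The vector $\lambda$ minimizes $\|\varphi_\ell-\sum_\nu\lambda_\nu\chi_\nu\|^2+\|\lambda\|^2/\ell$. Comparison with any fixed finite combination shows that $\|\varphi-\chi^{(\ell)}\|$ tends to the distance from $\varphi$ to the closed span of the $\chi_\nu$. By Lemma 6 and (5), the projection of $\varphi$ on this span is $\chi$. Hence $\chi^{(\ell)}\to\chi$ in $L^2(f)$.

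*Step 2: a statistic built from differences within blocks.* Let $M$ be large in terms of $\ell$, and let $N\ge M^2$. Reserve two consecutive indices $j_1,j_2$ of $J$ and a block $B_0$ of $M$ consecutive indices. Divide the rest into blocks $B$ of $M$ consecutive indices, leaving fewer than $M$ unused. Let $\bar X_B$ be the mean of $X_j$ over $B$, minus the average of these means. Then
$$\sum_B\bar X_B=0,\qquad \|\bar X_B-X_j\|\le CM/N\quad(j\in B).$$

Let $U_\nu(u)$ be the average of $K_\nu$ over ordered tuples of distinct coordinates of $u\in\mathbb R^M$. The decomposition of Hoeffding (1948) gives
$$M\{U_\nu(\epsilon_B)-\mathrm EK_\nu\}=\sum_{j\in B}\chi_\nu(\epsilon_j)+r_B,$$
where the $r_B$ are independent, have mean zero and have variance at most $C_\ell$. The constant $\mathrm EK_\nu$ cancels when we sum against $\bar X_B$. Therefore, for $\nu\le\ell$,
$$\mathrm E\Big\|N^{-1/2}\sum_B\bar X_BMU_\nu(\epsilon_B)-S_k(\chi_\nu)\Big\|^2\le C_\ell/M.\tag{8}$$

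Each $\Gamma_{\mu\nu}$ is a sum of covariances of $K_\mu$ and $K_\nu$ with one shared argument. Also, $\gamma_\nu=\sum_r\mathrm E[K_\nu(u_1,\dots,u_q)\sigma_\ell(u_r-u_{q+1})]$. So each of these numbers is the expectation of a fixed polynomial in functions $\kappa(u_j-u_l)$, involving at most $C_\ell$ variables. Averaging these polynomials over disjoint tuples in $B_0$ gives bounded estimates $\hat\Gamma,\hat\gamma$ with mean squared error at most $C_\ell/M$.

Let $\hat\Gamma_+$ be the positive semidefinite matrix nearest to $\hat\Gamma$ in Frobenius norm, and put $\hat\lambda=(\hat\Gamma_++\ell^{-1}\mathrm{Id})^{-1}\hat\gamma$. This map is Lipschitz on bounded sets, so $\|\hat\lambda\|\le C_\ell$ and $\mathrm E\|\hat\lambda-\lambda\|^2\le C_\ell/M$. Define
$$H(u,u')=M\sum_{\nu\le\ell}\hat\lambda_\nu(u')U_\nu(u),\qquad T_k(\epsilon)=N^{-1/2}\sum_B\bar X_BH(\epsilon_B,\epsilon_{B_0}).$$
The function $H$ belongs to $\mathcal A_M$ and does not depend on $f$. By (8) and the Cauchy–Schwarz inequality,
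$$\mathrm E\|T_k-S_k(\chi^{(\ell)})\|\le C_\ell M^{-1/2}.$$

Choose $M=M_\ell\ge\ell$ to make this bound at most $1/\ell$, and apply Lemma 7 to $H$. Then let $\ell=\ell_k\to\infty$ so slowly that
$$N\ge M^2,\qquad 2M+p+3\le w_k,\qquad 2R\le w_k,\qquad M+\sum_r|c_r|\le\log N.\tag{9}$$
For the finitely many $k$ at which no $\ell$ qualifies, use RLowLAD. By Step 1,
$$T_k(\epsilon)=S_k(\chi)+o_p(1)\qquad\text{for every }f\in\mathcal F.\tag{10}$$

*Step 3: passing to signs.* Put $s=\epsilon_{j_2}-\epsilon_{j_1}$. It is independent of the errors used by $T_k$, and its law does not depend on $k$. Given $s\ne0$, the other variables $\epsilon_j/s$ are iid with density $|s|f(sx)\in\mathcal F$. For this density, the function $\chi$ in (5) becomes $\operatorname{sign}(s)\chi(sx)$. The terms $j_1,j_2$ of $S_k(\chi)$ are negligible, so (10) and dominated convergence give
$$\operatorname{sign}(s)\,T_k(\epsilon/s)=S_k(\chi)+o_p(1).$$

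Now substitute the approximation from Lemma 7. Given $s$ and $\epsilon_{B_0}$, the approximation errors in different blocks are iid and bounded by one. Since $\sum_B\bar X_B=0$, their total contribution has second moment at most $C/M\to0$. We obtain
$$N^{-1/2}\sum_B\sum_{r=1}^Rc_r\bar X_B\operatorname{sign}(a_{rB}^T\epsilon)=S_k(\chi)+o_p(1).\tag{11}$$
Each $a_{rB}$ is nonrandom, is supported on $\{j_1,j_2\}\cup B_0\cup B$, and sums to zero on each of these three sets. Discard zero vectors and normalize so that $\|a_{rB}\|_\infty=1$. Then $\|X^Ta_{rB}\|\le CM^2/N$, and $a_{rB}^T\epsilon$ has a density bounded by $\|f\|_\infty$.

*Step 4: the appended differences.* Choose $p+1$ anchor indices whose $t_j$ converge to distinct limits. Let $GY$ be the vector of nonconstant coefficients of the degree-$p$ polynomial that interpolates $Y$ at the anchors. The matrix $G$ has bounded entries, $G\mathbf 1=0$ and $GX=\mathrm{Id}$. For $a=a_{rB}$, put
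$$v=Nc_r\bar X_B,\qquad \tilde a^T=N^2a^T(\mathrm{Id}-XG)-v^TG .$$
Then $\tilde a^T\mathbf 1=0$ and $\tilde a^TX=-v^T$. Let $A_k$ consist of all these $\tilde a$ and all the RLowLAD pairs. By (9), its width and size are as stated.

Fix $u\in\mathbb R^p$. The event $\|G\epsilon\|\le N^{1/4}$ has probability tending to one. On this event, for large $N$ and $\|b-\beta\|\le1$,
$$|N^{-2}\tilde a^T(Y-Xb)-a^T\epsilon|\le CN^{-3/4}\log^2N<N^{-2/3}.$$
Move $b$ from $\beta$ to $\beta+u/\sqrt N$. If $|a^T\epsilon|>N^{-2/3}$, the term $|\tilde a^T(Y-Xb)|$ changes by exactly $\operatorname{sign}(a^T\epsilon)v^Tu/\sqrt N$. Otherwise, its change differs from this value by at most $2|v^Tu|/\sqrt N$.

The sum of the $\|v\|$ is $O(N^2\log N)$, and $P(|a^T\epsilon|\le N^{-2/3})\le2\|f\|_\infty N^{-2/3}$. After division by $N$, the total discrepancy is thus $O_p(N^{-1/6}\log N)$. By (11), the appended differences contribute
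$$u^TS_k(\chi)+o_p(1)\tag{12}$$
to $N^{-1}\{L(\beta+u/\sqrt N)-L(\beta)\}$.

*Step 5: the pairs.* We recall the standard expansion. For $e=\epsilon_j-\epsilon_l$ and $t=u^T(X_j-X_l)/\sqrt N$, write
$$|e-t|-|e|=-t\operatorname{sign}(e)+r_{jl}.$$
The density of $e$ is bounded and continuous, with value $g(0)/2$ at zero. Hence, uniformly in $j,l$, we have $\mathrm Er_{jl}=t^2\{g(0)/2+o(1)\}$ and $\mathrm Er_{jl}^2=O(N^{-3/2})$. Only $O(N^3)$ pairs of remainders are dependent, so
$$N^{-1}\sum_{j<l}r_{jl}=\tfrac12g(0)u^T\Sigma u+o_p(1).$$
The variables $\operatorname{sign}(\epsilon_j-\epsilon_l)-\varphi(\epsilon_j)+\varphi(\epsilon_l)$, $j<l$, are bounded, centered and uncorrelated. So the linear terms contribute $-u^TS_k(\varphi)+o_p(1)$. Adding (12) and using (5), we find
$$N^{-1}\{L(\beta+u/\sqrt N)-L(\beta)\}=g(0)\Big\{\tfrac12u^T\Sigma u-u^TS_k(\psi)/I(f)\Big\}+o_p(1).$$
Now (F2) gives (4). ∎

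**Proof of Corollary 2** The window follows (2) with added constants
$$\rho_j=h^5\{m^{(5)}(x_i)t_j^5/120+o(1)\},$$
uniformly in $j$. Here $\sum_j\rho_j^2=O(kh^{10})=O(1)$. Apply (4), (F1) and Le Cam's third lemma along subsequences. This gives
$$\sqrt N\Big(\hat\beta-\beta-\Sigma^{-1}N^{-1}\sum_jX_j\rho_j\Big)\xrightarrow{d}\mathcal N(0,\Sigma^{-1}/I(f)).$$
The first row of $\Sigma^{-1}$ is $(75/4,0,-105/4,0)$, and $N^{-1}\sum_jX_jt_j^5\to(1/7,0,1/9,0)^T$. Their product is $-5/21=-120/504$. Dividing by $h$ and using $N=2k$ completes the proof. ∎

## Appendix B. Proof of Theorem 3

Call a statistic *$w$-local* if it is a sum of measurable functions of at most $w$ responses each. The coordinates of $\nabla L(b)$ are $w$-local for every nonrandom $b$. Let $P_{f,\theta}$ be the law of $Y=X\theta/\sqrt N+\epsilon$. Let $\mathcal P_w$ be the space of polynomial functions of degree at most $w$ on $\{0,1\}^M$. Its dimension $D$ is at most $(M+1)^w$.

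We couple samples from $2^M$ densities so that $w$-local statistics become members of $\mathcal P_w$. We then count threshold functions, in the spirit of Cover (1965).

**Lemma 8** *Fix $w,r\ge1$, $\delta>0$ and a finite set $\Theta\subset\mathbb R^p$. There is a finite set $\mathcal F_0$ of infinitely differentiable, compactly supported densities with $I(f)=1$ that has the following property. Let $\mathcal V_k$ be linear spaces of $w$-local statistics of dimension at most $r$. Let $E_{k,f}$ be a fixed Boolean combination of events $\{T_1>0\},\dots,\{T_r>0\}$, where the $T_l\in\mathcal V_k$ may depend on $k$ and $f$. Then, for every $\theta\in\Theta$,*
$$\limsup_{k\to\infty}\frac1{|\mathcal F_0|}\sum_{f\in\mathcal F_0}\{P_{f,\theta}(E_{k,f})-P_{f,0}(E_{k,f})\}\le\delta .$$

**Proof** *The densities.* Let $\pi_1$ be a smooth density with compact support in $(0,1)$ that is positive on $[1/4,3/4]$. Let $\pi_0$ be the symmetric triangular density on $[1/3,2/3]$, convolved with a smooth symmetric density on $[-\eta,\eta]$, where $\eta<1/12$. Put $\pi_t=(1-t)\pi_0+t\pi_1$.

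Smooth compactly supported densities satisfy $\pi'^2\le2\|\pi''\|_\infty\pi$, so every $I(\pi_t)$ is finite. As $\eta\to0$, we have $I(\pi_0)\to\infty$, because the triangle vanishes linearly at its endpoints. For fixed $t>0$, $I(\pi_t)$ stays bounded, because $\pi_0'$ is uniformly bounded and supported in $[1/4,3/4]$.

Choose distinct integers $\mu_y$ for $y\in\{0,1\}^M$. Draw independently $y$ uniformly from $\{0,1\}^M$, $\iota$ uniformly from $\{1,\dots,M\}$, $e_0\sim\pi_0$ and $e_1\sim\pi_1$. For each $z\in\{0,1\}^M$, set
$$\epsilon^z=\mu_y+e_{|z_\iota-y_\iota|}.$$
Its density is $f_z=2^{-M}\sum_y\pi_{d(y,z)/M}(\cdot-\mu_y)$, where $d$ is the Hamming distance. The summands have disjoint supports, so all the $f_z$ have the same Fisher information. Rescale them by a common factor to make it one, and let $\mathcal F_0=\{f_z\}$.

For fixed $M$ and $\eta\to0$, the information concentrates on the summand $y=z$. That is, the score $\psi_z$ of $f_z$ satisfies $\mathrm E[\psi_z(\epsilon^z)^2;\,y\ne z]\to0$. By the Cauchy–Schwarz inequality, $\mathrm E[\psi_z(\epsilon^z)\psi_{z'}(\epsilon^{z'})]\to0$ for $z\ne z'$.

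Take independent copies of this coupling for $j\in J$, and put $\Delta_z=N^{-1/2}\sum_jX_j\psi_z(\epsilon_j^z)$. As first $k\to\infty$ and then $\eta\to0$, the $\Delta_z$ converge jointly to independent $\mathcal N(0,\Sigma)$ vectors.

*Counting.* For every outcome, $\epsilon_j^z$ depends on only one coordinate of $z$. Hence a $w$-local statistic, evaluated on the sample $(\epsilon_j^z)_j$, is a member of $\mathcal P_w$ as a function of $z$.

Expand $T_l$ in a basis of $\mathcal V_k$. The coefficients may depend on $z$ but are nonrandom. So the array of values of $T_l$, indexed by $z$, lies in a nonrandom space of dimension at most $rD$. By the lemma of Sauer (1972), the members of such a space have at most $(2^M+1)^{rD}$ different positivity sets. The random set $\{z:(\epsilon_j^z)_j\in E_{k,f_z}\}$ therefore belongs to a nonrandom family $\mathcal S_k$ of at most $(2^M+1)^{r^2D}$ sets.

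*Change of measure.* Let $Z\sim\mathcal N(0,\Sigma)$ and $\lambda(x)=\min\{R,\exp(\theta^Tx-\theta^T\Sigma\theta/2)\}$. Choose $R$ so that $\bar\lambda=\mathrm E\lambda(Z)\in[1-\delta/3,1]$ for all $\theta\in\Theta$. By (F1), uniformly over events $E$,
$$P_{f_z,\theta}(E^c)\ge\mathrm E[\lambda(\Delta_z)1_{E^c}]-o(1),$$
where the expectation is under $P_{f_z,0}$. Consequently,
$$P_{f_z,\theta}(E)-P_{f_z,0}(E)\le\mathrm E[\{\lambda(\Delta_z)-\bar\lambda\}1_E]+\delta/3+o(1).$$
The average in the lemma is thus at most $\delta/3+o(1)$ plus
$$\mathrm E\max_{S\in\mathcal S_k}2^{-M}\sum_{z\in S}\{\lambda(\Delta_z)-\bar\lambda\}.\tag{13}$$

If the $\Delta_z$ were independent copies of $Z$, each sum in (13) would be sub-Gaussian with variance proxy $2^MR^2/4$. Then (13) would be at most
$$R\big\{r^2D\log(2^M+1)/2^{M+1}\big\}^{1/2}.$$
Choose $M$ to make this less than $\delta/3$. For this $M$, there are finitely many possible families $\mathcal S_k$, and each maximum is a bounded continuous function of $(\Delta_z)_z$. For small enough $\eta$, the limit superior of (13) is therefore at most $2\delta/3$, whatever the families are. ∎

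**Proof of Theorem 3** Take $\Theta=\{(l,l^2,\dots,l^p):1\le l\le l_0\}$ with $l_0\ge\max(p+1,2p/\delta)$. Any $p+1$ of these points span a simplex. In the interior of each such simplex choose a point outside $\Theta$, and let $\mathcal C$ be the set of chosen points.

Dilate $\Theta$ and $\mathcal C$ by a large common factor, and put $Q_\theta=\theta+[-K,K]^p$. We can then ensure three properties:

- No cube $Q_\theta$ meets $\mathcal C$.
- Each chosen point stays in its simplex when the vertices move within their cubes.
- The first coordinates of the points of $\Theta$ are more than $2K+2$ apart.

Apply Lemma 8 with $\delta/2$ and $r=2^p|\mathcal C|$.

(a) Let $E_\theta$ be the event that, for every $c\in\mathcal C$, some vertex $v$ of $Q_\theta$ satisfies
$$(c-v)^T\nabla L(c/\sqrt N)>0.\tag{14}$$
Suppose that $\sqrt N\hat\beta\in Q_\theta$. Then $c/\sqrt N$ is not a minimizer, and convexity gives (14) with $v=\sqrt N\hat\beta$. By linearity it holds at a vertex, so $E_\theta$ occurs.

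At most $p$ of the events $E_\theta$ can occur together. Indeed, if $p+1$ of them occurred, the point $c$ chosen for their simplex would be a convex combination of vertices satisfying (14), which gives $0>0$.

By equivariance,
$$P_f(\sqrt N\|\hat\beta-\beta\|_\infty\le K)=P_{f,\theta}(\sqrt N\hat\beta\in Q_\theta)\le P_{f,\theta}(E_\theta).$$
Average over $f$ and $\theta$. By Lemma 8, the limit superior is at most $p/l_0+\delta/2\le\delta$.

(b) Use instead the events $E_{f,\theta}=\{|v_{k,f}^T\nabla L(0)-\theta_1|<K+1\}$, which are disjoint for different $\theta$. By (6) and contiguity, $\sqrt N\hat\beta_1=v_{k,f}^T\nabla L(0)+o_p(1)$ under $P_{f,\theta}$. Hence
$$P_f(\sqrt N|\hat\beta_1-\beta_1|\le K)\le P_{f,\theta}(E_{f,\theta})+o(1).$$
Lemma 8 applies with $\mathcal V_k$ spanned by $1$ and the coordinates of $\nabla L(0)$. Averaging gives the bound $1/l_0+\delta/2\le\delta$. ∎

## Appendix C. Proof of Theorem 4

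Suppose that the criteria are efficient at all $M+1$ distributions, and take $\beta=0$. Write $f_l,\psi_l,I_l$ for the density, score and information at level $l$.

Draw independently $\iota$ uniformly from $\{1,\dots,M\}$, $e_0\sim f_0$ and $e_1\sim f_M$. For $z\in\{0,1\}^M$, the variable $\epsilon^z=e_{z_\iota}$ has density $f_{|z|}$, where $|z|=\sum_rz_r$. Take independent copies for $j\in J$. Let $\hat u_z$ and $Q(z)$ be the values of $\sqrt N\hat\beta$ and $\nabla L(0)$ on the sample $(\epsilon_j^z)_j$. As in Appendix B, $Q\in\mathcal P_w^p$.

By (4), $(\hat u_z)_z$ converges to a centered normal array with covariance $\Omega\otimes\Sigma^{-1}$. Here $\Omega$ is the covariance matrix of the variables $\psi_{|z|}(\epsilon^z)/I_{|z|}$.

*Every array that depends only on $|z|$ lies in the support of this limit.* Let $\Omega c=0$. Then $\sum_zc_z\psi_{|z|}(e_{z_1})/I_{|z|}=0$ for almost all $(e_0,e_1)$, and by continuity also for $e_0=e_1=x$. Let $\varrho(x)$ be the ratio of the $\mathcal N(0,\sigma_0^2)$ density to the $\mathcal N(0,1)$ density. With $\alpha=\alpha_0l/M$,
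$$\frac{\psi_l(x)}x=\sigma_0^{-2}+(1-\sigma_0^{-2})\frac{1-\alpha}{1-\alpha+\alpha\varrho(x)} .$$
As rational functions of $\varrho$, these have distinct poles for $l\ge1$ and equal one for $l=0$. Since $\varrho$ ranges over a half-line, the $\psi_l$ are linearly independent. Thus $\sum_{|z|=l}c_z=0$ for each $l$, which proves the claim.

*An array that cannot be approached.* Choose $p$ disjoint runs of $w+2$ consecutive integers in $[w,M-w]$. If $|z|$ lies in run $r$, let $u_z$ be $(-1)^{|z|}$ times the $r$th coordinate vector. Otherwise let $u_z$ be the first coordinate vector. We show that
$$Q\in\mathcal P_w^p\ \text{ and }\ u_z^TQ(z)\le0\ \text{ for all }z\quad\Longrightarrow\quad Q=0.\tag{15}$$

We use the symmetrization of Minsky and Papert (1969). Fix any $w$ coordinates of $z$, and average $Q_r$ over the points of the resulting subcube with $|z|=l$. The average is a polynomial in $l$ of degree at most $w$, and its signs alternate weakly on run $r$. Its $(w+1)$st difference on that run is zero and is a sum of terms of one sign. So the polynomial has $w+2$ zeros and vanishes. Hence $Q_r$ sums to zero on every such subcube. The indicators of these subcubes span $\mathcal P_w$, so $Q_r=0$.

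By compactness of the unit sphere of $\mathcal P_w^p$, implication (15) remains true for all arrays in a neighborhood of $(u_z)_z$. Shrink the neighborhood so that no array in it contains a zero vector. By the first claim, $(\hat u_z)_z$ falls in it with positive probability for large $k$. On that event, zero is not a minimizer for any $z$, and convexity gives $\hat u_z^TQ(z)<0$ for all $z$. This contradicts (15). ∎

## Appendix D. Proof of Proposition 5

Let $\beta_1^*$ be the midpoint of the interval of first coordinates of the minimizers in Theorem 1. Use the anchors and the matrix $G$ of Appendix A. Let $e_j$ be the residual of $Y_j$ from the interpolating polynomial, and let $s=e_{j_0}$ for a fixed index $j_0$ that is not an anchor. Regression and scale equivariance give
$$\beta_1^*=(GY)_1+s\,\Theta(e/s)$$
for a measurable function $\Theta$.

Put $d=(b-GY)/s$. The quantities $s$, $e_j$ and the coordinates of $sd$ all have the form $a^T(Y-Xb)$ for differences $a$. Hence $|s|$ times the absolute value of an affine function of $(d,e_j/s)$ is a term of (3) with width at most $p+3$. We omit the common factor $|s|$.

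Let $\epsilon$ range over the cube $[-\exp(N),\exp(N)]^N$, on which $s$ is bounded. Approximate $\Theta$ in measure by a step function on a finite rectangular grid. We obtain $\eta>0$ and an integer-valued function $\nu$ of finitely many bits $\omega_r=\operatorname{sign}(e_{j_r}/s-\tau_r)$, $1\le r\le R$, such that
$$|s|\,|\eta\nu-\Theta(e/s)|\le1/N$$
outside a subset of the cube of Lebesgue measure at most $N^{-N}$.

The integer $c=\sum_r2^{r-1}\omega_r$ determines the bits, so we may write $\nu=\nu(c)$. Choose an integer $H$ exceeding $2^R$ and $\max|\nu|$, and set $\nu=0$ at the unused integers of $[-H,H]$. On the integers of this interval, expand
$$2\nu(c)=\sum_{l=-H}^H\gamma_l\operatorname{sign}(c-l+1/2).$$

Put $V(x)=\sum_{l=-H}^H|x-l|$. For an integer $|c|\le H$, the function $V(x)-2cx$ exceeds its value at $c$ by at least $|x-c|$. Define
$$W(x,y)=V(x)+\sum_{l=-H}^H|\Lambda'(y-l+1/2)-\gamma_lx| .$$
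For large $\Lambda'$, the function $W(x,c)$ equals $V(x)-2\nu(c)x$ plus a constant on $|x|\le H+1$. By convexity, its unique minimizer is $\nu(c)$. Choose $\delta>0$ so that $\delta W$ is $\frac12$-Lipschitz in $y$, and use the criterion
$$V(d_p)+\sum_{r=1}^R\big|\Lambda(e_{j_r}/s-\tau_r)-2^rd_p\big|+\sum_{1<l<p}|d_l|+\delta W(d_1/\eta,d_p).$$

Choose $\Lambda$ so large that, outside another subset of the cube of measure at most $N^{-N}$, the second term equals $-2cd_p$ plus a constant on $|d_p|\le H+1$. By convexity, the first two terms then exceed their value at $d_p=c$ by at least $|d_p-c|$ everywhere. Every minimizer therefore has $d_p=c$, and hence $d_1=\eta\nu(c)$.

Thus $|\hat\beta_1-\beta_1^*|\le1/N$, except on an event of probability at most
$$N\,P\{|\epsilon_1|>\exp(N)\}+2(\|f\|_\infty/N)^N .$$
This tends to zero under the logarithmic moment condition, and Theorem 1 completes the proof. ∎

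## References

A.R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39:930–945, 1993.

R. Beran. Asymptotically efficient adaptive rank estimates in location models. *The Annals of Statistics*, 2:63–74, 1974.

P.J. Bickel. On adaptive estimation. *The Annals of Statistics*, 10:647–671, 1982.

T.M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14:326–334, 1965.

O.Y. Feng, Y.-C. Kao, M. Xu, and R.J. Samworth. Optimal convex M-estimation via score matching. arXiv:2403.16688, 2024.

J. Hájek and Z. Šidák. *Theory of Rank Tests*. Academic Press, 1967.

N.L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993. arXiv:1107.3806.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics*, 19:293–325, 1948.

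Y. Ito. Representation of functions by superpositions of a step or sigmoid function and their applications to neural network theory. *Neural Networks*, 4:385–394, 1991.

L.A. Jaeckel. Estimating regression coefficients by minimizing the dispersion of the residuals. *The Annals of Mathematical Statistics*, 43:1449–1458, 1972.

A.M. Kagan, Yu.V. Linnik, and C.R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

B. Kai, R. Li, and H. Zou. Local composite quantile regression smoothing: an efficient and safe alternative to local polynomial regression. *Journal of the Royal Statistical Society, Series B*, 72:49–69, 2010.

O. Linton and Z. Xiao. A nonparametric regression estimator that adapts to error distribution of unknown form. *Econometric Theory*, 23:371–413, 2007.

M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

E.J.G. Pitman. The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika*, 30:391–421, 1939.

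N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

C.J. Stone. Adaptive maximum likelihood estimators of a location parameter. *The Annals of Statistics*, 3:267–284, 1975.

V.N. Vapnik and A.Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.

W.W. Wang, P. Yu, L. Lin, and T. Tong. Robust estimation of derivatives using locally weighted least absolute deviation regression. *Journal of Machine Learning Research*, 20(60):1–49, 2019.

W.W. Wang, W. Shen, and T. Tong. Robust estimation of nonparametric function via addition sequence. *Journal of Statistical Planning and Inference*, 211:423–438, 2021.

Z. Zhao and Z. Xiao. Efficient regressions via optimally combining quantile information. *Econometric Theory*, 30:1272–1314, 2014.
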